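# Locally adaptive density estimation: a monotone oracle inequality on every interval

Claude

*Autonomous unpublished manuscript*

The monotone oracle inequality of Rigollet (2006) compares a density estimator with the best monotone Fourier filter on the whole line. We construct one estimator that satisfies such an inequality on every interval on which the density is at most a chosen level $B$. Nothing is assumed outside the interval. On each interval the oracle chooses its own filter and its own continuation of the density, and its variance is multiplied by the probability of the interval. The leading constant is $1+O(\delta)$, where $\delta$ is a parameter of the estimator. For continuations of polynomial norm the remainder is $O(B\log n/(\delta n))$, and for fixed $B$ and $\delta$ this order is optimal. As applications, we show that Pinsker's constant for bounded densities of integer smoothness $\beta$ is unaffected by $o(n^{1/(2\beta+1)}/\log n)$ discontinuities at unknown places, and we obtain a local comparison with every compactly supported square-integrable kernel.

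*Keywords:* adaptive density estimation; blockwise Stein rule; local risk; monotone oracle; oracle inequalities; spatial adaptation

## 1. Introduction

A Fourier filter smooths by the same amount everywhere. One irregular point of the density can therefore determine the risk of the best filter, and of any estimator that only imitates it. This paper removes that limitation from the monotone oracle inequality while keeping its leading constant.

Let $X_1,\dots,X_n$ be independent with density $p$, and put $P(I)=\int_Ip$. The risk of an estimator $T_n$ on an interval $I$, bounded or not, is
$$R_I(T_n,p)=\mathbb E_p\int_I(T_n-p)^2 .$$
Write $\|\cdot\|$ for the norm of $L_2(\mathbb R)$, $\mathcal Ff(\omega)=\int e^{i\omega x}f(x)\,dx$ and $\varphi=\mathcal Fp$. Let $\varphi_n$ be the empirical characteristic function. A *weight* is an even Borel function $\lambda\in L_2(\mathbb R)$ with values in $[0,1]$. It defines the kernel $K_\lambda=\mathcal F^{-1}\lambda$ and the estimator $\hat p_\lambda=\mathcal F^{-1}[\lambda\varphi_n]$. The class $\mathcal H_{\rm mon}$ consists of the weights that are non-increasing on $[0,\infty)$.

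Rigollet (2006, Theorem 2.4) considered Stein's rule on weakly geometrically increasing blocks. With both of his parameters of order $1/\delta$, and for $\int|\varphi|\le G$, his estimator $\tilde p$ satisfies
$$R_{\mathbb R}(\tilde p,p)\le(1+\delta)\inf_\lambda R_{\mathbb R}(\hat p_\lambda,p)+C(G)\frac{(\log n)^5}{\delta^2n}\tag{1.1}$$
for large $n$. The infimum is over monotone weights with a prescribed frequency cut-off.

Our main result, Theorem 2.3, is the following. Given $B>0$ and $\sqrt{2\log n/n}\le\delta\le1/10$, there is an estimator $\hat p$ such that
$$R_I(\hat p,p)\le(1+C\delta)\Big(\|f-K_\lambda*f\|^2+\frac{P(I)}n\|K_\lambda\|^2\Big)+\frac{CB}{\delta n}\log\Big(n+\frac{\|f\|^2}B\Big).\tag{1.2}$$
This holds for every density $p$, every interval $I$ on which $p\le B$, every $f\in L_2(\mathbb R)$ equal to $p$ on $I$, and every $\lambda\in\mathcal H_{\rm mon}$. The constant $C$ is absolute.

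The case $I=\mathbb R$, $f=p$, $B=\log n$ gives (1.1) for every bounded density and large $n$, with no cut-off and with remainder $(\log n)^2/(\delta n)$. The main gain, however, comes from the freedom in $I$ and $f$. Summing (1.2) over a partition gives a benchmark that can be polynomially smaller than the monotone oracle. For a uniform density and fixed $B$ and $\delta$, the risk of $\hat p$ is $O(\log n/n)$. Every estimator that multiplies $\varphi_n$ by real weights, even data-driven ones, then has risk at least $cn^{-1/2}$.

Blockwise rules and monotone oracles were first studied in Gaussian models; see Cavalier and Tsybakov (2001). For bounded densities, Dalelane (2005) showed that cross-validation over monotone weights gives the factor $1+O(n^{-a})$ with remainder $O(n^{a-1}(\log n)^{5/2})$, for all $a>0$ at once. Efromovich (2008) obtained blockwise oracle inequalities and sharp adaptation for every positive Sobolev index. Rigollet and Tsybakov (2007) reached leading constant one by aggregating kernel estimators. These results concern the global risk.

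Spatial adaptation has been obtained by local bandwidth selection (Lepski, Mammen and Spokoiny 1997; Goldenshluger and Lepski 2014) and by wavelet block thresholding (Hall, Kerkyacharian and Picard 1998). Cai and Low (2005) studied rates of adaptation on shrinking neighbourhoods. These results do not give the exact constant of the monotone oracle. To our knowledge, no inequality of the form (1.2) was previously available.

Our construction applies Stein's rule to windowed data and fits polynomials near the ends of the window. Windows whose squares sum to one are familiar from Coifman and Meyer (1991). The local estimates are combined on a small validation sample, as in Nemirovski (2000). The combination uses the specialists of Freund *et al.* (1997) and the multiplicative update of Cesa-Bianchi, Mansour and Stoltz (2007). Online rules of this kind have been used for locally adaptive regression by Baby, Zhao and Wang (2021) and Chatterjee and Goswami (2023). The step that preserves the leading constant is Lemma 7.2, which divides the bias of a filter between a window and its edges without multiplicative loss.

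Section 2 gives the estimator and the oracle inequalities, and Sections 3 and 4 give applications. Section 5 shows that the logarithm in (1.2) is necessary and that the bracket cannot be replaced by $R_I(\hat p_\lambda,p)$. The longer proofs are in Section 7.

## 2. Localization of the blockwise Stein method

### 2.1. The local Δ-risk

A *continuation of $p$ from $I$* is a real function $f\in L_2(\mathbb R)$ that equals $p$ on $I$. It need not be a density. Define
$$\Delta_I(\lambda,f)=\|f-K_\lambda*f\|^2+\frac{P(I)}n\|K_\lambda\|^2,\qquad \Lambda_f=\log\Big(n+\frac{\|f\|^2}B\Big).$$
For $I=\mathbb R$ the first quantity is Rigollet's Δ-risk divided by $2\pi$, and
$$\Delta_{\mathbb R}(\lambda,p)=R_{\mathbb R}(\hat p_\lambda,p)+n^{-1}\|K_\lambda*p\|^2.\tag{2.1}$$

Throughout the paper, $n\ge2$, $B>0$ and
$$\sqrt{2\log n/n}\le\delta\le1/10.\tag{2.2}$$
This forces $n>1000$. Unless stated otherwise, $C$ and $c$ are positive absolute constants.

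Put $m=\lceil\delta n\rceil$ and $N=n-3m\ge(1-4\delta)n$. Draw independent Poisson variables $N'$ and $m'$ with means $N$ and $m$. For the moment, regard the sample as an infinite sequence. Its first $m$ points form the *grid*, the next $N'$ the *training sample*, and the next $m'$ the *validation sample*. The three are independent, and the last two are Poisson processes with intensities $Np$ and $mp$. By the Poisson tail bound,
$$\mathbb P(m+N'+m'>n)\le e^{-m^2/(2n)}\le1/n.\tag{2.3}$$

### 2.2. Stein's estimator of a windowed density

Let $J$ be the least integer with $(1+\delta)^J\ge n^3$. Define the blocks
$$A_0=[-B,B],\qquad A_j=\{\omega:B(1+\delta)^{j-1}<|\omega|\le B(1+\delta)^j\},\quad1\le j\le J.$$
For a Borel function $w:\mathbb R\to[0,1]$, with sums over the training sample, set
$$Z_w(\omega)=\frac1N\sum_iw(X_i)e^{i\omega X_i},\qquad \hat t_j=\Big(1-\frac{|A_j|\sum_iw^2(X_i)}{N^2\int_{A_j}|Z_w|^2}\Big)_+ .$$
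Take $\hat t_j=0$ if the denominator vanishes. We estimate $wp$ by
$$\tilde p_w=\mathcal F^{-1}\Big[Z_w\sum_{j=0}^J\hat t_j\mathbb 1_{A_j}\Big].$$

**Theorem 2.1.** *Suppose that $p\le B$ on $\{w>0\}$ and that $\tau=\int w^2p\ge24\log n/N$. Then, for every weight $\mu=\sum_{j=0}^Jt_j\mathbb 1_{A_j}$,*
$$\mathbb E\|\tilde p_w-wp\|^2\le\|wp-K_\mu*(wp)\|^2+\frac\tau N\|K_\mu\|^2+\frac{CB\log n}{\delta n}.$$

The proof is in Section 7.

### 2.3. The local Stein estimator

We first define a finite family of *candidates* $(I_\alpha,g_\alpha)$. Each consists of an interval and a function from that interval to $[0,B]$. Choose grid points $a<b$ and parameters
$$s\in\{B,2B,\dots,n^2B\},\quad L\in\{1,\dots,n\},\quad r\in\{0,\dots,n\},\quad\iota\in\{0,1\}.$$
Put $\ell=eL/s$, and let $\phi$ be the density of the sum of $L$ independent uniform variables on $[-e/s,e/s]$.

- If $b-a\ge4\ell$, let $w=\mathbb 1_{[a+\ell,b-\ell]}*\phi$, and call $[a,a+2\ell)$ and $[b-2\ell,b)$ the *edges*.
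- Otherwise let $w=0$, and call the two halves of $[a,b)$ the edges.

In both cases $w$ vanishes outside $[a,b]$, and $\bar w=(1-w^2)^{1/2}\mathbb 1_{[a,b)}$ vanishes outside the edges.

Let $V_r$ be the space of functions $\bar wq$, where $q$ is a polynomial of degree less than $r$ on each edge, and let $V_0=\{0\}$. With an orthonormal basis $(v_k)$ of $V_r$, we estimate $\bar wp$ from the training sample by
$$\tilde q_r=\sum_k\Big(\frac1N\sum_i\bar w(X_i)v_k(X_i)\Big)v_k .$$
The candidate has $I_\alpha=[a,b)$, and $g_\alpha$ is the truncation to $[0,B]$ of
$$\iota\,w\tilde p_w+\bar w\tilde q_r .$$

The grid also divides $\mathbb R$ into $m+1$ half-open *cells*. We add each cell, with the zero function, as a candidate. There are at most $n^7$ candidates in all.

The candidates are combined in one pass from left to right. With $Y_i$ denoting the validation points, define
$$\check p(x)=\frac{\sum_\alpha W_\alpha(x)\mathbb 1_{I_\alpha}(x)g_\alpha(x)}{\sum_\alpha W_\alpha(x)\mathbb 1_{I_\alpha}(x)},\qquad d_\alpha=\frac{g_\alpha-\check p}{2B}\mathbb 1_{I_\alpha},\tag{2.4}$$
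$$W_\alpha(x)=\exp\Big(-m\int_{-\infty}^xd_\alpha\check p\Big)\prod_{Y_i<x}\big(1+d_\alpha(Y_i)\big).\tag{2.5}$$

These equations have a unique solution. Outside the range of the grid, $\check p=d_\alpha=0$. Between validation points, $(\log W_\alpha)_\alpha$ solves a differential equation whose right-hand side is bounded, measurable in $x$ and Lipschitz in the unknown. Since $|d_\alpha|\le1/2$, the $W_\alpha$ remain positive at the jumps.

The *local Stein estimator* is $\hat p=\check p$ if $m+N'+m'\le n$, and $\hat p=0$ otherwise. It uses at most $n$ observations, and its only inputs besides the data are $B$ and $\delta$. Averaging over $(N',m')$ removes the randomization and cannot increase any risk $R_I$.

For a weight $\lambda$ and $s>0$, put
$$\bar\lambda(\omega)=\sup_{|u|\ge|\omega|}\lambda(u),\qquad D(\lambda)=\int\bar\lambda,\qquad \lambda^{[s]}(\omega)=\sup_{|u-\omega|<2s+\delta|\omega|}\lambda(u).$$
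The next result does not require monotonicity.

**Theorem 2.2.** *Let $p\le B$ on an interval $I$, and let $f$ be a continuation of $p$ from $I$. For every weight $\lambda$ with $D(\lambda)\le Bn^2$ and every $s\in\{B,2B,\dots,n^2B\}$,*
$$R_I(\hat p,p)\le\|f-K_\lambda*f\|^2+\frac{P(I)}{2\pi N}\int(\lambda^{[s]})^2+\frac{CB\Lambda_f}n\Big(\frac1\delta+\frac{D(\lambda)}s\Big).$$

The proof is in Section 7. Taking $\lambda=0$ and $f=p\mathbb 1_I$ gives the bound
$$R_I(\hat p,p)\le\int_Ip^2+\frac{CB\log n}{\delta n}\le BP(I)+\frac{CB\log n}{\delta n}.\tag{2.6}$$

### 2.4. Local monotone oracle

The cost of the edges in Theorem 2.2 involves $\int\lambda$, whereas the variance involves $\int\lambda^2$. For the oracle weight, the former is also controlled by the risk.

**Lemma 2.1.** *If $P(I)>0$, then $\Delta_I(\cdot,f)$ has a minimizer $\lambda$ on $\mathcal H_{\rm mon}$, and*
$$\frac{P(I)}{2\pi n}\int\lambda\le\Delta_I(\lambda,f).$$

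*Proof.* Put $\sigma^2=P(I)/n$, so that
$$2\pi\Delta_I(\lambda,f)=\int(1-\lambda)^2|\mathcal Ff|^2+\sigma^2\int\lambda^2.$$
This functional is convex, coercive and lower semicontinuous on a closed convex subset of $L_2$. Hence it has a minimizer $\lambda$.

For $t>0$, the weight $\lambda_t=(\lambda-t(1-\lambda))_+$ is monotone, $\lambda_t\le\lambda$, and $1-\lambda_t\le(1+t)(1-\lambda)$. Minimality gives
$$\sigma^2\int\frac{\lambda^2-\lambda_t^2}t\le(2+t)\int(1-\lambda)^2|\mathcal Ff|^2.$$
Letting $t\downarrow0$, Fatou's lemma yields $\sigma^2\int\lambda(1-\lambda)\le\int(1-\lambda)^2|\mathcal Ff|^2$. Add $\sigma^2\int\lambda^2$ to both sides. □

**Theorem 2.3.** *Assume (2.2). For every density $p$, every interval $I$ on which $p\le B$, and every continuation $f$ of $p$ from $I$,*
$$R_I(\hat p,p)\le(1+C\delta)\inf_{\lambda\in\mathcal H_{\rm mon}}\Delta_I(\lambda,f)+\frac{CB\Lambda_f}{\delta n}.\tag{2.7}$$

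*Proof.* Denote the infimum by $\Delta$. If $\Delta\ge BP(I)$, use (2.6). Otherwise $P(I)>0$, and we take $\lambda$ from Lemma 2.1. Then
$$D=D(\lambda)=\int\lambda\le\frac{2\pi n\Delta}{P(I)}\le2\pi Bn.$$
Let $s$ be the multiple of $B$ in $(\delta D,\delta D+B]$. Theorem 2.2 applies, and $D/s\le1/\delta$. By monotonicity, $\lambda^{[s]}(\omega)\le\lambda((1-\delta)|\omega|-2s)$ whenever the argument is positive. Therefore
$$\int(\lambda^{[s]})^2\le\frac{4s+\int\lambda^2}{1-\delta}.$$
Finally, $P(I)s/n\le2\pi\delta\Delta+B/n$ and $n/N\le1+C\delta$. □

Summing over a partition, and using (2.1) for the trivial partition, gives the following global statements.

**Corollary 2.1.** *If $p\le B$ on $\mathbb R$, then*
$$R_{\mathbb R}(\hat p,p)\le\inf\sum_j\Big\{(1+C\delta)\Delta_{I_j}(\lambda_j,f_j)+\frac{CB\Lambda_{f_j}}{\delta n}\Big\}.$$
*The infimum is over all finite partitions of $\mathbb R$ into intervals $I_j$, all continuations $f_j$ from $I_j$, and all $\lambda_j\in\mathcal H_{\rm mon}$. In particular,*
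$$R_{\mathbb R}(\hat p,p)\le(1+C\delta)\inf_{\lambda\in\mathcal H_{\rm mon}}R_{\mathbb R}(\hat p_\lambda,p)+\frac{CB\log n}{\delta n}.$$

If no bound on $p$ is known, one can let $B$ tend to infinity arbitrarily slowly. The assumption of (1.1) implies $p\le G/(2\pi)$, so it is then covered for large $n$.

## 3. Application to sharp minimax adaptation

For $\beta,Q>0$, Pinsker's constant is
$$C^*(\beta,Q)=(2\beta+1)\Big[\frac\beta{\pi(\beta+1)(2\beta+1)}\Big]^{2\beta/(2\beta+1)}Q^{1/(2\beta+1)}.$$
Suppose that $p\le B$ on $I$ and that a continuation $f$ satisfies $\int|\omega|^{2\beta}|\mathcal Ff|^2\le2\pi Q$. For $\lambda(\omega)=(1-|\omega/\Omega|^\beta)_+$,
$$\Delta_I(\lambda,f)\le Q\Omega^{-2\beta}+\frac{P(I)}n\,\frac{2\beta^2\Omega}{\pi(\beta+1)(2\beta+1)}.$$
Minimizing over $\Omega$ and applying Theorem 2.3, we get
$$R_I(\hat p,p)\le(1+C\delta)\,C^*(\beta,Q)\Big(\frac{P(I)}n\Big)^{2\beta/(2\beta+1)}+\frac{CB\Lambda_f}{\delta n}.\tag{3.1}$$
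Thus Pinsker's upper bound holds on each interval with that interval's own smoothness, radius and mass.

Now let $\beta\ge1$ be an integer. Let $\Theta_k=\Theta_k(\beta,Q,M)$ be the class of densities $p\le M$ for which $\mathbb R$ can be divided into at most $k$ intervals $I_j$ with
$$p\in H^\beta(I_j)\ \text{ for all }j,\qquad\sum_j\int_{I_j}(p^{(\beta)})^2\le Q.$$
No continuity is required at the division points. We take $M\ge2$ large enough to bound every density in the ordinary Sobolev class $\{\int(p^{(\beta)})^2\le Q\}$, so that $\Theta_1$ is that class. Its minimax risk is at least $(C^*(\beta,Q)+o(1))n^{-2\beta/(2\beta+1)}$ (Schipper 1996; see also Rigollet 2006, (3.4)).

**Theorem 3.1.** *Fix $\beta$, $Q$ and $M$ as above.*

*(i) Suppose that $B=B_n\ge M$, that $\delta=\delta_n\to0$ satisfies (2.2), and that $k_nB_n\log n/\delta_n=o(n^{1/(2\beta+1)})$. Then*
$$\sup_{p\in\Theta_{k_n}}R_{\mathbb R}(\hat p,p)\sim\inf_{T_n}\sup_{p\in\Theta_{k_n}}R_{\mathbb R}(T_n,p)\sim C^*(\beta,Q)\,n^{-2\beta/(2\beta+1)}.$$

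*(ii) For large $n$ and $5\le k\le\sqrt n$, the minimax risk over $\Theta_k$ is at least $ck\log n/n$.*

Taking $B=M$ and letting $\delta$ tend to zero slowly, we see that Pinsker's constant is unchanged if $k_n=o(n^{1/(2\beta+1)}/\log n)$. By (ii), this fails when $k_n$ is a sufficiently large multiple of $n^{1/(2\beta+1)}/\log n$. With $B=1/\delta=\log n$, the estimator uses none of $\beta,Q,M,k_n$, and it is sharp minimax for all $k_n=o(n^{1/(2\beta+1)}/(\log n)^3)$.

*Proof.* (i) In this part constants may depend on $\beta,Q,M$. Intervals shorter than $1/n$ are covered by the first bound in (2.6).

On any other interval $I_j$, apply Sobolev's inequality on a subinterval of length $1/n$. It shows that the derivatives of $p$ of order less than $\beta$ are at most $Cn^\beta$ at each finite endpoint $a$. Continue $p$ beyond $a$ by its Taylor polynomial of degree $\beta-1$, multiplied by $\chi((x-a)/R)$. Here $\chi$ is smooth, compactly supported and equal to one near zero, and $R=n^{2\beta+1}$. This adds at most $Cn^{2\beta}/R=C/n$ to the integral of the squared $\beta$th derivative. The continuation has $\Lambda_f\le C\log n$.

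Put $Q_j=\int_{I_j}(p^{(\beta)})^2$. By Hölder's inequality,
$$\sum_jP(I_j)^{2\beta/(2\beta+1)}(Q_j+C/n)^{1/(2\beta+1)}\le(Q+Ck_n/n)^{1/(2\beta+1)}.$$
Summing (3.1) over $j$ proves the upper bound. The lower bound follows from $\Theta_1\subset\Theta_{k_n}$.

(ii) Put $r=\lfloor(k-3)/2\rfloor$, $H=\lfloor n^{1/4}\rfloor$ and $l=\log n/(100n)$. Place $r$ groups of $H$ intervals of length $l$ in $[0,1]$, all disjoint. A word $\theta\in\{1,\dots,H\}^r$ selects one interval from each group. Let $U_\theta$ be the union of the selected intervals. Then
$$p_\theta=(1-rl)\mathbb 1_{[0,1]}+\mathbb 1_{U_\theta}\in\Theta_k .$$
A Hamming ball of radius $r/2$ has at most $2^rH^{r/2}$ elements. For large $n$ there are therefore at least $n^{r/10}$ words at mutual distance greater than $r/2$. Their densities are at squared distance at least $rl$ from each other. The Kullback divergence of each sample law from that of a uniform sample is at most $nrl=r\log n/100$. Fano's lemma (Tsybakov 2009, Chapter 2) gives the result. □

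## 4. Application to kernel density estimation

Let $K_h=h^{-1}K(\cdot/h)$ and $\hat p_{n,h}(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i)$. If $K$ has compact support, we can compare $\hat p$ with the actual risk of $\hat p_{n,h}$ on a neighbourhood of $I$. No condition on $\mathcal FK$ is needed, so the rectangular, Epanechnikov and higher-order kernels are included. The estimator $\hat p$ does not use $K$.

**Theorem 4.1.** *Let $K\in L_2(\mathbb R)$ be real and compactly supported, with $\int K=1$, and let $\varepsilon>0$. There are $C_0,\delta_0>0$, depending only on $K$ and $\varepsilon$, such that the following holds for all $\delta\le\delta_0$ satisfying (2.2). Let $h>0$, let $I$ be an interval, and let $I^+$ be its neighbourhood of radius $C_0h\log n$. If $p\le B$ on $I^+$, then*
$$R_I(\hat p,p)\le(1+\varepsilon)R_{I^+}(\hat p_{n,h},p)+\frac{C_0B\log n}{\delta n}.$$

*Proof.* Fix $0<\eta\le1/4$. Constants denoted by $C_0$ may depend on $K$ and $\eta$. By (2.2), taking $\delta_0\le\eta$ small also makes $n$ as large as needed.

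*The continuation.* Define the convolution operators
$$\mathsf Au=u-K_h*u,\qquad\mathsf M=\mathrm{Id}-\kappa\mathsf A^*\mathsf A,\qquad\kappa=\Big(1+\int|K|\Big)^{-2}.$$
Put $b=(\mathsf Ap)\mathbb 1_{I^+}$, $r=\lceil\log n/(\kappa\eta^2)\rceil$ and
$$f=\kappa\sum_{j=0}^{r-1}\mathsf M^j\mathsf A^*b+\mathsf M^r(p\mathbb 1_{I^+}).$$
If $C_0$ is large enough, the convolutions here have range at most $C_0h\log n$. On $I$ the indicators can then be omitted, and the sum telescopes to $p$. So $f$ is a continuation. Moreover $\|f\|\le r\|b\|+\sqrt B$.

Put $V=\|b\|^2+P(I)\|K_h\|^2/n$. We have $\int_{I^+}K_h^2*p\ge P(I)\|K_h\|^2$ and $\int_{I^+}(K_h*p)^2\le2\|b\|^2+2B$. Hence
$$R_{I^+}(\hat p_{n,h},p)\ge(1-2/n)V-2B/n.\tag{4.1}$$
If $V\ge BP(I)$, the theorem follows from (2.6) and (4.1). Assume that $V<BP(I)$. Then $\|b\|^2\le B$, so $\Lambda_f\le C_0\log n$. Also $1/h\le Bn/\|K\|^2$.

*The weight.* Let $\lambda_1$ be the truncation to $[0,1]$ of
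$$\frac{1-\eta-|1-\mathcal FK|}{1-2\eta},$$
a variant of the reduction to admissible kernels in Cline (1988). This function is even and continuous, and it has compact support by the Riemann–Lebesgue lemma. Put $\lambda(\omega)=\lambda_1(h\omega)$ and $a=1-\mathcal FK_h$. Then
$$\lambda\le\frac{|\mathcal FK_h|}{1-2\eta},\qquad1-\lambda\le\frac{|a|}{1-2\eta},\qquad\lambda=1\ \text{ where }|a|\le\eta .$$
The multiplier of $\mathsf M$ is $1-\kappa|a|^2\in[0,1]$, and $\kappa|a|^2\sum_{j<r}(1-\kappa|a|^2)^j\le1$. Consequently
$$\|f-K_\lambda*f\|\le\frac{\|b\|}{1-2\eta}+(1-\kappa\eta^2)^r\sqrt B\le\frac{\|b\|}{1-2\eta}+\frac{\sqrt B}n.$$

By uniform continuity, we can choose $\gamma>0$ and $\delta_0$ so small that
$$\int\sup_{|u-\omega|<4\gamma+\delta_0|\omega|}\lambda_1^2(u)\,d\omega\le(1+\eta)\int\lambda_1^2 .$$
Take $s=B\lceil\gamma/(hB)\rceil$. Then $D(\lambda)/s\le C_0$, and both $s$ and $D(\lambda)$ are at most $C_0Bn\le Bn^2$. If $\gamma/h\ge B$, then $s\le2\gamma/h$, so $\int(\lambda^{[s]})^2\le(1+\eta)\int\lambda^2$. Otherwise $s=B$, and $\lambda^{[s]}$ is supported in an interval of length $C_0B$. In both cases Theorem 2.2 gives
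$$R_I(\hat p,p)\le(1+C\eta)V+\frac{C_0B\log n}{\delta n}.$$
Use (4.1) and choose $\eta$ small. □

## 5. Lower bounds

Let $\mathcal P$ be the class of densities with $\int|\varphi|\le2\pi$. They are bounded by one, so they satisfy the assumptions both of (1.1) and of Theorem 2.3 with $B=1$.

Fix a strictly positive Schwartz density $p_0$ whose Fourier transform is supported in $[-1,1]$. One is obtained by convolving a Gaussian with the square of a suitable band-limited Schwartz function and normalizing. Put $\kappa_0=\min_{[0,2\pi]}p_0$.

The first result shows that a remainder of order $\log n/n$ is necessary, even with $f=p$ and with any fixed leading constant. The argument is of the type used by Lepski (1990) and Brown and Low (1996).

**Theorem 5.1.** *There is $c>0$ such that, for every $A\ge1$, every $n\ge n_0(A)$ and every estimator $T_n$, some $p\in\mathcal P$ and some interval $I$ satisfy*
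$$R_I(T_n,p)>A\inf_{\lambda\in\mathcal H_{\rm mon}}\Delta_I(\lambda,p)+c\,\frac{\log n}n.$$

*Proof.* Take $c=\kappa_0/16$, and suppose that the reverse inequality holds for all $p$ and $I$. The weight $\mathbb 1_{[-1,1]}$ shows that $R_{\mathbb R}(T_n,p_0)\le(A+c\log n)/n$. Divide $[0,1]$ into $H=\lfloor\sqrt n\rfloor$ equal intervals. For large $n$, one of them, $I$, has $R_I(T_n,p_0)\le n^{-5/4}$.

Rescale a fixed non-zero smooth function with zero integral and support in $(0,1)$ to obtain $u$ supported in $I$ with $\|u\|^2=\kappa_0\log n/(8n)$. Both $\sup|u|$ and $\int|\mathcal Fu|$ tend to zero, so $p_1=p_0+u\in\mathcal P$.

Under $p_0$, the likelihood ratio of the two samples has second moment $(1+\int u^2/p_0)^n\le n^{1/8}$. By the Cauchy–Schwarz inequality,
$$\mathbb E_{p_1}\|(T_n-p_0)\mathbb 1_I\|\le n^{1/16-5/8}=o(\|u\|).$$
Hence $R_I(T_n,p_1)\ge(1-o(1))\|u\|^2=(2c-o(1))\log n/n$.

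On the other hand, let $\lambda$ be the indicator of $\{|\omega|\le H\sqrt{\log n}\}$. Under $p_1$,
$$\Delta_I(\lambda,p_1)\le o(\|u\|^2)+\sqrt{\log n}/n=o(\log n/n).$$
This is a contradiction. □

One might hope to replace $\Delta_I$ in (2.7) by $R_I(\hat p_\lambda,p)$. This is impossible even on one fixed interval, because a monotone filter can use a distant part of the density to reproduce unknown details on $I$. Devroye and Lugosi (2000) found a related obstruction for variable bandwidths under $L_1$ loss.

**Theorem 5.2.** *Let $I=[0,2\pi]$. For large $n$ and every estimator $T_n$, there is $p\in\mathcal P$ with*
$$\inf_{\lambda\in\mathcal H_{\rm mon}}R_I(\hat p_\lambda,p)\le C/n\qquad\text{and}\qquad R_I(T_n,p)\ge cn^{-7/8}.$$

*Proof.* Put $\Omega=n^{1/8}$ and $g(x)=(2\pi)^{-1/2}\exp(-\Omega^2(x-\Omega)^2/2)$. Let $j$ range over the integers in $[2\Omega+1,3\Omega-1]$. For $\theta_j\in\{0,1\}$, define
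$$u(x)=n^{-1/2}p_0(x)\sum_j\theta_j\cos jx,\qquad p_\theta=(1-1/\Omega)p_0+u+g .$$
For large $n$ this is a density, $p_\theta\ge p_0/2$, and $\int|\mathcal Fp_\theta|\le2+\sqrt{2\pi}+o(1)\le2\pi$.

Changing one $\theta_j$ gives a one-observation $\chi^2$-divergence of at most $2/n$. Bessel's inequality, applied to $(T_n-p_\theta)/p_0$ on $I$, gives
$$\int_I(T_n-p_\theta)^2\ge\frac{\pi\kappa_0^2}n\sum_j(\hat\theta_j-\theta_j)^2$$
for suitable statistics $\hat\theta_j$. By Assouad's lemma (Tsybakov 2009, Chapter 2), $R_I(T_n,p_\theta)\ge c\Omega/n$ for some $\theta$.

We now construct a good monotone weight for each $\theta$. Take a smooth $\chi\in\mathcal H_{\rm mon}$ that equals one on $[-1,1]$, vanishes outside $[-4,4]$, and has $\chi'\le-1/4$ on $[2,3]$. Put
$$\lambda_0(\omega)=(1-\Omega^{-1/2})\chi(\omega)+\Omega^{-1/2}\chi(\omega/\Omega),\qquad v=u-K_{\lambda_0}*u,\qquad\nu=2\,\mathrm{Re}\frac{\mathcal Fv}{\mathcal Fg}.$$
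The function $\nu$ is smooth, even and supported in $\{2\Omega\le|\omega|\le3\Omega\}$.

Both $\mathcal Fv$ and its derivative are $O(n^{-1/2})=O(\Omega^{-4})$, and $\mathcal Fg(\omega)=\Omega^{-1}e^{i\Omega\omega-\omega^2/(2\Omega^2)}$. Hence $|\nu|\le C\Omega^{-3}$ and $|\nu'|\le C\Omega^{-2}$. On $[2\Omega,3\Omega]$ we have $\lambda_0'\le-\Omega^{-3/2}/4$. Thus $\lambda=\lambda_0+\nu\in\mathcal H_{\rm mon}$ for large $n$. Since $\|\lambda\|\le C$, the integrated variance of $\hat p_\lambda$ is at most $C/n$.

With $K_\nu=\mathcal F^{-1}\nu$, the definition of $\nu$ gives $K_\nu*g=v+v(2\Omega-\cdot)$. Also $K_\lambda*p_0=p_0$. Therefore
$$K_\lambda*p_\theta-p_\theta=K_\nu*u+(K_{\lambda_0}*g-g)+v(2\Omega-\cdot).$$
The first term has norm at most $C\Omega^{-3}\sqrt{\Omega/n}$. On $I$ the other two are smaller than every negative power of $\Omega$, uniformly in $\theta$, by the rapid decay of $p_0$, $K_\chi$ and the Gaussian. So $R_I(\hat p_\lambda,p_\theta)\le C/n$. □

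Finally, Theorem 2.3 cannot be obtained by a better data-driven choice of global weights. The next result applies in particular to the estimators of Rigollet (2006) and Dalelane (2005).

**Theorem 5.3.** *Let $p$ be the uniform density on $[-1,1]$. If $\mathcal FT_n=\hat\lambda\varphi_n$, where $\hat\lambda$ is real and may depend on the data, then $R_{\mathbb R}(T_n,p)\ge cn^{-1/2}$. For $B\ge1$, the local Stein estimator has $R_{\mathbb R}(\hat p,p)\le CB\log n/(\delta n)$.*

*Proof.* Here $\varphi(\omega)=\sin\omega/\omega$ is real. With $S=\mathrm{Im}\,\varphi_n(\omega)$, we have $|\hat\lambda\varphi_n-\varphi|^2\ge\varphi^2S^2/|\varphi_n|^2$. For $\omega\ge\sqrt n$,
$$\mathbb E|\varphi_n|^2\le2/n,\qquad\mathbb ES^2\ge1/(4n),\qquad\mathbb ES^4\le3/n^2.$$
Hölder's inequality gives $\mathbb E|S|\ge cn^{-1/2}$, and so
$$\mathbb E\big[S^2/|\varphi_n|^2\big]\ge(\mathbb E|S|)^2/\mathbb E|\varphi_n|^2\ge c.$$
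Integrating over $\omega\ge\sqrt n$ proves the first claim.

For the second, apply Theorem 2.3 on $[-1,1]$ with $f(x)=\chi(x/n)/2$ and $\lambda=\mathbb 1_{[-1,1]}$, where $\chi$ is as in the preceding proof. The squared bias is at most $\|f'\|^2\le C/n$, and $\|f\|^2\le Cn$. Use (2.6) on the two remaining half-lines. □

## 6. Conclusion

The monotone oracle inequality holds for one estimator on all intervals on which $p\le B$, with a benchmark that depends only on the restriction of $p$ to the interval. For fixed $B$ and $\delta$ and continuations of polynomial norm, the remainder $\log n/n$ has the optimal order. We do not claim that the dependence on $\delta$ is optimal, and intervals on which $p$ is unbounded are not covered.

## 7. Proofs of Theorems 2.1 and 2.2

For a symmetric Borel set $E$, write $\Pi_Ef=\mathcal F^{-1}[\mathbb 1_E\mathcal Ff]$. We use two standard facts about a Poisson process with intensity measure $\Gamma$ (Last and Penrose 2017, Chapters 4 and 12). The first is the Mecke formula. The second is that the compensated off-diagonal double integral of a bounded symmetric kernel $k$ has second moment $2\iint k^2\,d\Gamma\,d\Gamma$.

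### 7.1. Proof of Theorem 2.1

Fix a block $A$, with Stein weight $\hat t$. Let $k_x$ be the real function with Fourier transform $w(x)e^{i\omega x}\mathbb 1_A(\omega)$. Put
$$Y=\frac1N\sum_ik_{X_i},\qquad\theta=\mathbb EY=\Pi_A(wp),\qquad\xi=Y-\theta,$$
$$\hat v=\frac1{N^2}\sum_i\|k_{X_i}\|^2,\qquad v=\mathbb E\hat v=\mathbb E\|\xi\|^2=\frac{\tau|A|}{2\pi N}.$$
For $u\in L_2$,
$$\mathbb E\langle\xi,u\rangle^2=\frac1N\int w^2(\Pi_Au)^2p\le\frac BN\|u\|^2 .$$
Thus the covariance operator $\Sigma$ of $\xi$ has norm at most $B/N$ and trace $v$.

The variable $U=\|\xi\|^2-\hat v$ is the compensated off-diagonal double integral of $N^{-2}\langle k_x,k_y\rangle$. Hence $\mathbb EU^2=2\,\mathrm{tr}\,\Sigma^2\le2Bv/N$. With $H=2|\langle\theta,\xi\rangle|+|U|$ and $T=\|\theta\|^2+v$, we obtain
$$\mathbb EH^2\le8BT/N,\qquad\|Y\|^2\ge\|\theta\|^2+\hat v-H.\tag{7.1}$$

The weight $\hat t$ minimizes $l(t)=(1-t)^2\|Y\|^2+2t\hat v$ on $[0,1]$, so $l(t)-l(\hat t)\ge\|Y\|^2(t-\hat t)^2$ for $t\in[0,1]$. Up to a term that does not depend on $t$,
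$$\|tY-\theta\|^2=l(t)+2t(\langle\theta,\xi\rangle+U).$$
It follows that
$$\|\hat tY-\theta\|^2-\|tY-\theta\|^2\le2|\hat t-t|H-\|Y\|^2(\hat t-t)^2\le\min\{H^2/\|Y\|^2,\,2H\}.\tag{7.2}$$

Suppose first that $\hat v\ge v/2$. If $H\le T/4$, then $\|Y\|^2\ge T/4$ by (7.1). If $H>T/4$, then $2H\le8H^2/T$. In both cases (7.2) is at most $8H^2/T$, whose expectation is at most $64B/N$.

The lower-tail bound for Poisson sums with summands in $[0,1]$ gives
$$\mathbb P(\hat v<v/2)\le e^{-N\tau/8}\le n^{-3}.$$
Since $|A|\le CBn^3$, we have $T\le CBn^2$. By the Cauchy–Schwarz inequality, the event $\{\hat v<v/2\}$ contributes at most $2(8BT/N)^{1/2}n^{-3/2}\le CB/n$ to the expectation of (7.2). Therefore
$$\mathbb E\|\hat tY-\theta\|^2\le(1-t)^2\|\theta\|^2+t^2v+CB/n .$$
Sum over the $J+1\le C\delta^{-1}\log n$ blocks, and add the energy of $wp$ outside them. □

### 7.2. Proof of Theorem 2.2

The first lemma says that the window hardly enlarges a spectrum, and that band-limited functions are nearly polynomial on the edges.

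**Lemma 7.1.** *Let $w,\bar w,\ell,V_r$ be defined as in Section 2.3. Let $f\in L_2$ be real, let $E\subset[-u,u]$ be a symmetric Borel set, and put $\rho=f-\Pi_Ef$. With $E'=E+(-s,s)$ and $r=L+\lceil e^2u\ell\rceil$,*
$$\|wf-\Pi_{E'}(wf)\|^2\le\|w\rho\|^2+3e^{-L/2}\|f\|^2,\tag{7.3}$$
$$\mathrm{dist}^2(\bar wf,V_r)\le\|\bar w\rho\|^2+3e^{-L/2}\|f\|^2.\tag{7.4}$$

*Proof.* We have $|\mathcal Fw(\omega)|\le2|\omega|^{-1}(s/(e|\omega|))^L$. Integrating over $|\omega|\ge s$ shows that $w_0=\Pi_{(-s,s)}w$ satisfies $\sup|w-w_0|\le e^{-L}$. The Fourier transform of $w_0\Pi_Ef$ vanishes outside $E'$. Hence
$$\|wf-\Pi_{E'}(wf)\|\le\|wf-w_0\Pi_Ef\|\le\|w\rho\|+e^{-L}\|f\|.$$
Squaring and using $\|\rho\|\le\|f\|$ gives (7.3).

By the Cauchy–Schwarz inequality, the $r$th derivative of $\Pi_Ef$ is bounded by $u^r\sqrt{u/\pi}\,\|f\|$. Each edge has length at most $2\ell$. Let $q$ be, on each edge, the Taylor polynomial of $\Pi_Ef$ of degree $r-1$ at the midpoint. The integral of $(\Pi_Ef-q)^2$ over the edges is at most
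$$\frac{4u\ell}\pi\Big(\frac{eu\ell}r\Big)^{2r}\|f\|^2\le re^{-2r}\|f\|^2\le e^{-L}\|f\|^2 .$$
Thus $\|\bar w(f-q)\|\le\|\bar w\rho\|+e^{-L/2}\|f\|$, and (7.4) follows. □

**Lemma 7.2.** *Under the assumptions of Theorem 2.2, condition on the grid, and let $a<b$ be grid points in $I$. There is an index $\alpha$ with $I_\alpha=[a,b)$, not depending on the training or validation sample, such that*
$$\mathbb E\int_a^b(g_\alpha-p)^2\le\|f-K_\lambda*f\|^2+\frac{P(I)}{2\pi N}\int(\lambda^{[s]})^2+\frac{CB\Lambda_f}n\Big(\frac1\delta+\frac{D(\lambda)}s\Big).$$

*Proof.* Take the given $s$ and $L=\lceil4\Lambda_f\rceil$, so that $e^{-L/2}\|f\|^2\le B/n$. If $L>n$, any candidate on $[a,b)$ with $\iota=r=0$ suffices, because its loss is at most $B$. Assume that $L\le n$.

On $[a,b)$ we have $w^2+\bar w^2=1$ and $p=w(wp)+\bar w(\bar wp)$. Truncation to $[0,B]$ does not increase the error there. The pointwise Cauchy–Schwarz inequality therefore gives
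$$\int_a^b(g_\alpha-p)^2\le\|\iota\tilde p_w-wp\|^2+\|\tilde q_r-\bar wp\|^2.\tag{7.5}$$
Note that $wp=wf$ and $\bar wp=\bar wf$.

For $0<t<1$, put
$$E_t=\{\lambda>1-\sqrt t\},\qquad\rho_t=f-\Pi_{E_t}f,\qquad u_t=\sup\{|\omega|:\omega\in E_t\},$$
with $u_t=0$ if $E_t$ is empty. Since $(1-\lambda)^2=\int_0^1(1-\mathbb 1_{E_t})\,dt$, Plancherel's identity gives
$$\|f-K_\lambda*f\|^2=\int_0^1\|\rho_t\|^2dt.\tag{7.6}$$
If $u_t>\omega\ge0$, then $t>(1-\bar\lambda(\omega))^2$. Hence
$$\int_0^1u_t\,dt\le\int_0^\infty2\bar\lambda=D(\lambda).\tag{7.7}$$

*The window.* Let $\mu(\omega)=\sup_{|u-\omega|<s}\lambda(u)$. Its level sets are $\{\mu>1-\sqrt t\}=E_t+(-s,s)$. Apply the identity (7.6) to $\mu$ and $wf$, and then use (7.3):
$$\|wf-K_\mu*(wf)\|^2\le\int_0^1\|w\rho_t\|^2dt+3B/n.$$

Let $\mu'$ equal $\sup_{A_j}\mu$ on each block $A_j$, and zero outside the blocks. Two points $\omega,\omega'$ of the same sign in one block differ by at most $\max(B,\delta|\omega|)$, and $B\le s$. Hence $\mu'\le\lambda^{[s]}$.

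On the blocks, $\mu'\ge\mu$. Outside them $|\omega|>Bn^3$, so
$$\mu(\omega)\le\bar\lambda(Bn^3/2)\le D(\lambda)/(Bn^3)\le1/n.$$
Thus $(1-\mu')^2\le(1-\mu)^2+2/n$ everywhere. Also $\tau=\int w^2p\le P(I)$ and $\|wp\|^2\le B\tau\le B$.

If $\tau\ge24\log n/N$, take $\iota=1$ and apply Theorem 2.1 to $\mu'$. Otherwise take $\iota=0$ and use $\|wp\|^2\le B\tau$. In both cases,
$$\mathbb E\|\iota\tilde p_w-wp\|^2\le\int_0^1\|w\rho_t\|^2dt+\frac{P(I)}{2\pi N}\int(\lambda^{[s]})^2+\frac{CB\log n}{\delta n}.\tag{7.8}$$

*The edges.* The estimator $\tilde q_r$ has at most $2r$ coefficients. Each is unbiased and has variance at most $B/N$. Therefore
$$\mathbb E\|\tilde q_r-\bar wp\|^2\le\mathrm{dist}^2(\bar wf,V_r)+2rB/N.$$
Put $r_t=L+\lceil e^2u_t\ell\rceil$. By (7.4), for every $t$,
$$\min_{0\le r\le n}\mathbb E\|\tilde q_r-\bar wp\|^2\le\|\bar w\rho_t\|^2+3B/n+2r_tB/N .$$
This remains true when $r_t>n$, because the choice $r=0$ has loss at most $B$. Integrate over $t$, using (7.7) and $\ell=eL/s$. For the minimizing $r$ we get
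$$\mathbb E\|\tilde q_r-\bar wp\|^2\le\int_0^1\|\bar w\rho_t\|^2dt+\frac{CBL}n\Big(1+\frac{D(\lambda)}s\Big).\tag{7.9}$$

Finally, $\|w\rho_t\|^2+\|\bar w\rho_t\|^2\le\|\rho_t\|^2$. Insert (7.8) and (7.9) into (7.5) and use (7.6). □

**Lemma 7.3.** *Condition on the grid and the training sample. If $p\le B$ on $I_\alpha$, then*
$$\mathbb E\int_{I_\alpha}(\check p-p)^2\le\int_{I_\alpha}(g_\alpha-p)^2+\frac{28B\log n}m.\tag{7.10}$$
*For every cell $S$, with no assumption on $p$,*
$$\mathbb E\int_S\check p^2\le\frac32BP(S)+\frac{14B\log n}m.\tag{7.11}$$

*Proof.* By (2.4), $\sum_\alpha W_\alpha d_\alpha=0$. By (2.5), $\sum_\alpha W_\alpha$ therefore changes neither between validation points nor at them. It starts at the number of candidates, so $W_\alpha(+\infty)\le n^7$ for every $\alpha$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$7\log n\ge\sum_i(d_\alpha-d_\alpha^2)(Y_i)-m\int d_\alpha\check p .$$
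The value $d_\alpha(x)$ depends only on the validation points strictly to the left of $x$. The Mecke formula gives
$$\frac{7\log n}m\ge\mathbb E\int_{I_\alpha}\big[d_\alpha(p-\check p)-d_\alpha^2p\big].$$
If $p\le B$ on $I_\alpha$, the integrand is at least
$$\frac{2(g_\alpha-\check p)(p-\check p)-(g_\alpha-\check p)^2}{4B}=\frac{(\check p-p)^2-(g_\alpha-p)^2}{4B},$$
which proves (7.10). For a cell, $d_\alpha=-\check p/(2B)\in[-1/2,0]$. The integrand is then at least $\check p^2/(2B)-3p/4$, which proves (7.11). □

We can now prove Theorem 2.2. Let $S_1$ and $S_2$ be the cells containing the endpoints of $I$, using an extreme cell for an infinite endpoint. The probabilities of the cells are uniform spacings, so $\mathbb EP(S_i)\le2/m$. On $I$ we have $(\check p-p)^2\le\check p^2+Bp$. Hence (7.11) gives
$$\mathbb E\int_{I\cap(S_1\cup S_2)}(\check p-p)^2\le\frac{CB\log n}m\le\frac{CB\log n}{\delta n}.$$

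Almost surely, the rest of $I$ is either empty or an interval $[a,b)$ whose endpoints are grid points in $I$. On that interval, apply (7.10) to the candidate given by Lemma 7.2. Then take expectations over the training sample and the grid. This proves the required bound for $\check p$.

By (2.3), replacing $\check p$ by $\hat p$ adds at most $n^{-1}\int_Ip^2\le B/n$ to the risk. □
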